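# Residual Loss of Discrete Latent Models with PAC Guarantees: A Sharp Two-Thirds Law for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrange, Nowé, and Pérez certify discrete latent models of reinforcement learning environments by estimating an upper bound on the local transition loss. They observe that this bound may keep a residual value. We determine how small it can be made, over all finite latent models with deterministic, label-preserving embeddings, when the closed loop is a fixed stationary Markov chain with finitely many labels. Let $\kappa$ be the supremum over $T$ of the optimal probability of mispredicting the next $T$ labels, divided by $T$. We prove that the residual loss lies between $\kappa$ and $O(\kappa^{2/3})$, and that the exponent $2/3$ is optimal. An embedding with finite memory achieves $O(\kappa\log(2/\kappa))$, which is also optimal. Memory can therefore improve the guarantee polynomially even though the state is fully observed, but never beyond the power $3/2$ of the loss. Finally, we compute the residual loss at small noise for three continuous environments, with exact leading constants for the doubling map and the cat map.

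## 1 Introduction

Policies obtained by *reinforcement learning* (RL) in continuous environments are hard to verify directly. One remedy is to learn a *discrete latent model* of the environment, model-check it, and transfer the conclusions back. Building on DeepMDPs (Gelada et al. 2019), Delgrange, Nowé, and Pérez (2022) justify this transfer by bounding a bisimulation distance in terms of a *local transition loss*. To obtain *probably approximately correct* (PAC) guarantees from traces, they replace this loss by an upper bound: the probability that the latent model mispredicts the next latent state. We call it the *PAC loss*. In most of their experiments it settles between $1/5$ and $3/5$, and they point out that it can stay positive when the original loss is small.

We ask how far better training, larger latent spaces, or recurrent encoders could lower it. We fix the closed loop as a stationary Markov chain with finitely many labels. We call *residual loss*, written $\rho$, the infimum of the PAC loss over all finite latent models with deterministic, label-preserving embeddings. We write $\rho^{\mathrm{mem}}$ when the embedding may also use a finite memory. Both are compared with a quantity that mentions no latent model: $\kappa=\sup_T\eta(T)/T$, where $\eta(T)$ is the least probability of mispredicting the next $T$ labels from the true state. Our main result is

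$$\kappa\le\rho^{\mathrm{mem}}\le\rho\le360\,\kappa^{2/3},\qquad \rho^{\mathrm{mem}}\le2\kappa\log_2(2/\kappa).$$

Each of these inequalities is tight up to a constant factor on finite ergodic chains with two labels. In particular, we build chains where *every* memoryless embedding has PAC loss at least $K^{-2}/32$, whereas memory gives $4K^{-3}$. No smoothness, dimension, or mixing assumption is needed for the upper bounds. We also show that $b$ latent bits come within $O(1/b)$ of $\rho$ for a fixed set of labels, and that this rate is optimal.

Memory cannot improve predictions in a fully observed Markov chain. It helps because the PAC loss charges for every *change* of prediction, and memory lets an embedding keep an earlier prediction while the evidence fluctuates. The effect occurs in familiar systems with small Gaussian noise $\sigma$. For the golden rotation of the circle with half-circle labels, memory lowers the residual loss from $\Theta(\sigma^{1/2})$ to $\Theta(\sigma^{2/3})$. For the doubling and cat maps with grid labels, the residual loss is of order $1/\log(1/\sigma)$, and memory gains asymptotic factors of exactly $2$ and $3/2$.

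**Other related work.** Later work optimizes local losses directly (Delgrange, Nowé, and Pérez 2023), uses the same estimator for hierarchical controllers (Delgrange et al. 2024), and applies local losses to policy improvement (Delgrange, Avalos, and Röpke 2025). These papers bound errors in terms of the loss of a given model. We know of no earlier characterization of the smallest PAC loss.

The closest results concern deterministic systems. Katok and Stepin (1967) relate entropy to approximation by periodic maps at speed $1/\log(\text{size})$, a precursor of our $1/b$ rate. Delimpaltadakis and Gleizer (2025) derive size–accuracy limits for abstractions from rate–distortion theory. Our lower bounds on $\rho$ hold at every size. Sharan et al. (2018) study the value of memory for prediction when the state is hidden.

We borrow several tools. Lemma 3.1 combines minimizers (Schleimer, Wilkerson, and Aiken 2003; Roberts et al. 2004) with min-hashing (Broder 1997), and is close in spirit to synchronizing sets (Kempa and Kociumaka 2019). The random threshold of Lemma 3.3 comes from proofs of Cheeger's inequality (Lawler and Sokal 1988). Theorem 4.2 adapts the mod-minimizer of Groot Koerkamp and Pibiri (2024) and the cycle-counting argument of Kille et al. (2025) from strings to noisy dynamics.

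## 2 Background

Let $\Sigma$ be a finite set of labels with $|\Sigma|\ge2$, one of which is denoted $0$. For a word $x$, we write $x_{i:j}=x_i\cdots x_j$. The infinite repetition of $y$ is $y^\omega$, and the *shift* $\theta$ deletes the first letter of an infinite word.

**Markov chains.** A *Markov chain* (MC) consists of a standard Borel space $\mathcal S$, a transition kernel $\mathbf P$, a stationary distribution $\xi$, and a measurable labeling $\ell\colon\mathcal S\to\Sigma$. Unless stated otherwise, $s_0,s_1,\dots$ is a stationary trajectory, $(s,s')$ is one of its steps, and $Y_t=\ell(s_t)$. We write $\mathbb P_s$ for the law of the chain started at $s$.

**Policies.** A Markov decision process run under a fixed deterministic policy with finitely many actions is an MC. Including the action in the label makes every latent model below represent the policy as well. A rounded reward can be included in the same way. We do not optimize over policies, and we do not treat randomized policies whose sampled actions are shown to the latent model.

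**Latent space models.** A *latent model* consists of a finite set $\bar{\mathcal S}$, a kernel $\bar{\mathbf P}$ on it, a labeling $\bar\ell$, and a measurable *embedding* $\phi\colon\mathcal S\to\bar{\mathcal S}$ with $\bar\ell\circ\phi=\ell$. Its local transition loss and its PAC loss are

$$L_{\mathbf P}=\mathbb E\,d_{TV}\big(\phi\mathbf P(\cdot\mid s),\bar{\mathbf P}(\cdot\mid\phi(s))\big),\qquad \dot L_{\mathbf P}=\mathbb E\big[1-\bar{\mathbf P}(\phi(s')\mid\phi(s))\big],$$

where $\phi\mathbf P(\cdot\mid s)$ is the law of $\phi(s')$ given $s$.

**Guarantees.** For the label-based bisimulation distance $\tilde d\in[0,1]$ with discount $\gamma$, Delgrange, Nowé, and Pérez (2022) prove

$$\mathbb E\,\tilde d(s,\phi(s))\le\frac{\gamma L_{\mathbf P}}{1-\gamma}\le\frac{\gamma\dot L_{\mathbf P}}{1-\gamma}.\tag{1}$$

Their PAC scheme estimates $\dot L_{\mathbf P}$. The right-hand side is thus the guarantee it would give with unlimited data. We use Eq. 1 only to interpret our results.

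**Memory.** A *finite-memory extension* of an MC is an MC on $\mathcal S\times\mathcal H$, with $\mathcal H$ finite. From $(s,h)$ it draws $s'\sim\mathbf P(\cdot\mid s)$ and then computes $h'$ from $(h,s')$, possibly at random. Its label is $\ell(s)$, and its stationary distribution has first marginal $\xi$. An *embedding with memory* is an embedding of such an extension. We allow periodic extensions, since the proof of Eq. 1 uses only stationarity.

## 3 Residual Loss

The *residual loss* $\rho$ of an MC is the infimum of $\dot L_{\mathbf P}$ over its latent models. We write $\rho_b$ for the infimum over models with at most $2^b$ states, and $\rho^{\mathrm{mem}}$ for the infimum of $\rho$ over all finite-memory extensions. All proofs for this section are in Appendix A.

### 3.1 Forecasts and Latent Size

A *forecast* is a measurable map $f\colon\mathcal S\to\Sigma^{\mathbb N}$ with $f(s)_0=\ell(s)$. A step is a *revision* if $f(s')\ne\theta f(s)$, and $\operatorname{rev}(f)$ is the probability of a revision. A forecast is correct as long as it is not revised, so

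$$\mathbb P\big(f(s_0)_{0:T}\ne Y_{0:T}\big)\le T\operatorname{rev}(f).\tag{2}$$

To turn a forecast into a finite model, we must shorten it. Keeping its first $n$ letters does not work, because a new letter enters at every step. The next lemma shortens words in a way that almost commutes with the shift. Let $E_n=\{xy^\omega:|y|\ge1,\ |xy|\le n\}$.

**Lemma 3.1.** *For every $n\ge1$ there is a random map $\Phi_n\colon\Sigma^n\to E_n$ that preserves the first letter and satisfies, for every $v\in\Sigma^{n+1}$,*

$$\mathbb P\big(\Phi_n(v_{1:n})\ne\theta\,\Phi_n(v_{0:n-1})\big)\le\frac6{n+1}.$$

This identifies the residual loss and the rate at which it can be approached.

**Theorem 3.2.** *Every MC satisfies $\rho=\inf_f\operatorname{rev}(f)$ and, for every integer $b\ge2\log_2|\Sigma|$,*

$$\rho_b\le\rho+\frac{12\log_2|\Sigma|}{b}.$$

*For each such $b$, some finite ergodic MC has $\rho_b\ge\rho+\log_2|\Sigma|/(4b)$.*

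### 3.2 Residual Loss Bounds

**Forecasting error.** Let $w_T(s)$ be a most likely value of $Y_{0:T}$ under $\mathbb P_s$, with ties broken lexicographically. Define

$$u_T(s)=\mathbb P_s\big(Y_{0:T}\ne w_T(s)\big),\qquad\eta(T)=\mathbb E\,u_T(s),\qquad\kappa=\sup_{T\ge1}\frac{\eta(T)}T.$$

Both $u_T$ and $\eta(T)$ are nondecreasing in $T$ and vanish at $T=0$.

**Confidence.** Our embedding predicts as far ahead as it is confident. The difficulty is that confidence fluctuates, and each change of horizon can cost a revision. Draw a threshold $\tau$ uniformly from $[1/6,1/3]$, independently of the chain. Call $s$ *confident at horizon $D$* if $u_D(s)<\tau$.

**Lemma 3.3.** *Let $D\ge1$ and $\Delta=\eta(D)-\eta(D-1)$.*

*(i) The probability that exactly one of $s,s'$ is confident at $D$ is at most $30\sqrt{\Delta\,\eta(D)}$.*

*(ii) The probability that $s'$ is confident at $D$ and $w_D(s')_{0:D-1}\ne w_D(s)_{1:D}$ is at most $3\Delta$.*

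Using one horizon in each dyadic range gives the first bound below. With memory, a prediction can instead be kept until it fails, which gives the second.

**Lemma 3.4.** *For every MC and every integer $k\ge0$,*

$$\rho\le\frac{12}{2^k}+150\sum_{j=1}^k\frac{\eta(2^j)}{2^{j/2}},\qquad\rho^{\mathrm{mem}}\le\frac1{2^k}+2\sum_{j=1}^k\frac{\eta(2^j)}{2^j}.$$

Optimizing over $k$ gives our main bounds.

**Theorem 3.5.** *Every MC satisfies*

$$\kappa\le\rho^{\mathrm{mem}}\le\rho\le360\,\kappa^{2/3}\qquad\text{and}\qquad\rho^{\mathrm{mem}}\le2\kappa\log_2(2/\kappa),$$

*where the last expression is $0$ when $\kappa=0$. In particular, $\rho^{\mathrm{mem}}\ge(\rho/360)^{3/2}$.*

### 3.3 Tightness of the Bounds

A chain with two differently labeled states that switches with probability $p\le1/2$ has $\kappa=\rho=p$, since $\eta(1)=p$ and the forecast $\ell(s)^\omega$ has revision probability $p$. The lower bound is therefore attained. The upper bounds are tight as well.

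**Theorem 3.6.** *Among finite ergodic MCs with two labels:*

*(i) for every integer $K\ge32$, there is one with $\kappa\le\rho^{\mathrm{mem}}\le4K^{-3}$ and $\rho\ge K^{-2}/32$;*

*(ii) there are some with arbitrarily small $\kappa>0$ and $\rho^{\mathrm{mem}}\ge\frac18\kappa\log_2(2/\kappa)$.*

Intuitively, the chain in (i) is a conveyor belt that carries future labels. Near the exit, a label occasionally starts a random walk toward the opposite value, and only one attempt in $K$ gets there. An embedding with memory ignores the failed attempts. A memoryless embedding must place a boundary somewhere between the two values, and it pays for every crossing.

*Remark 1.* Take $\gamma/(1-\gamma)=32K^2$ in (i). The right-hand side of Eq. 1 is then at least $1$, hence vacuous, for every memoryless embedding. With memory it can be made $O(1/K)$. The chain is also an exact latent model of itself, with $L_{\mathbf P}=0$.

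## 4 Continuous Environments

We now compute the residual loss of three systems on the torus $\mathbb R^d/\mathbb Z^d$. Below, $G$ is a fresh standard Gaussian vector and $\xi$ is Lebesgue measure. For fixed $\sigma>0$, each kernel is Lipschitz in total variation, so fine grids make $L_{\mathbf P}$ arbitrarily small. The residual loss thus comes entirely from replacing $L_{\mathbf P}$ by $\dot L_{\mathbf P}$. Proofs are in Appendix B.

**A noisy oscillator.** Let $s'=s+\alpha+\sigma G\bmod1$, with $\alpha=(\sqrt5-1)/2$. The label tells whether $s\in[0,1/2)$.

**Theorem 4.1.** *As $\sigma\to0$, this MC has $\rho=\Theta(\sigma^{1/2})$ and $\rho^{\mathrm{mem}}=\Theta(\sigma^{2/3})$.*

**Chaotic maps.** Let $s'=As+\sigma G\bmod\mathbb Z^d$. We take either $d=1$ and $A=2$ (the *doubling map*), or $d=2$ and $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ (the *cat map*). The label of $s$ is its cell in the grid of side $1/8$. Let $\Lambda$ be the largest eigenvalue of $A$.

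**Theorem 4.2.** *As $\sigma\to0$, these two MCs satisfy*

$$\rho^{\mathrm{mem}}\sim\frac{\ln\Lambda}{\ln(1/\sigma)},\qquad\rho\sim\Big(1+\frac1d\Big)\frac{\ln\Lambda}{\ln(1/\sigma)}.$$

In this small-noise regime, a guarantee of $\varepsilon$ through the PAC loss requires the noise to be exponentially small in $\gamma/((1-\gamma)\varepsilon)$, whatever the size of the latent space.

## 5 Conclusion

For a fixed closed loop, we showed that the smallest PAC loss is the smallest rate at which a forecast of the labels must be revised. The forecasting error determines this rate up to a sharp exponent $2/3$ for memoryless embeddings, and up to a sharp logarithmic factor for embeddings with memory.

These results bound what larger latent spaces and recurrent encoders can bring to this certificate. They do not limit certificates based on other estimators. Our upper bounds use the true conditional laws of the labels. Learning such embeddings efficiently, and treating randomized policies with observed actions, remain open.

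## A Residual Loss

### A.1 Proof of Lemma 3.1

For $n=1$, take $\Phi_1(a)=a^\omega$. Otherwise let $r=\lfloor(n+1)/3\rfloor$, and draw a uniformly random order on $\Sigma^{2r}\times\{1,\dots,r\}$.

Given $x\in\Sigma^n$, list its $r$ factors of length $2r$ starting at positions $0,\dots,r-1$. Let $W(x)$ be the set of pairs $(m,i)$ such that $m$ appears at least $i$ times in this list, so that $|W(x)|=r$. Select the word $m$ of the least pair in $W(x)$. Let $p$ be its first position in $x$ and $p_0$ its least period, and set

$$\Phi_n(x)=x_{0:p-1}\,(m_{0:p_0-1})^\omega.$$

This word starts with $x_0$. It lies in $E_n$ because $p+p_0\le3r-1\le n$.

Fix $v\in\Sigma^{n+1}$. The sets $W(v_{0:n-1})$ and $W(v_{1:n})$ share at least $r-1$ elements. Their least pairs therefore differ with probability at most $2/(r+1)\le6/(n+1)$. It remains to show that $\Phi_n(v_{1:n})=\theta\,\Phi_n(v_{0:n-1})$ when both windows select the same $m$.

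Let $p$ be the first position of $m$ in $v$. If $p\ge1$, both windows use this occurrence and the identity is immediate.

If $p=0$, the second window uses an occurrence at a position $p'\in\{1,\dots,r\}$ of $v$. Then $p'$ is a period of $m$, and $p_0+p'\le2r$. By the theorem of Fine and Wilf (1965), a word of length at least $p_0+p'$ with periods $p_0$ and $p'$ has period $\gcd(p_0,p')$. Hence $p_0$ divides $p'$, and $v_{0:p'-1}$ is a power of $y=m_{0:p_0-1}$. It follows that

$$\Phi_n(v_{1:n})=\theta\big(v_{0:p'-1}\,y^\omega\big)=\theta(y^\omega)=\theta\,\Phi_n(v_{0:n-1}).\qquad\square$$

### A.2 Proof of Theorem 3.2

**From models to forecasts.** Given a latent model, let $g(z)$ be a state $z'$ maximizing $\mathbb P(\phi(s)=z,\ \phi(s')=z')$. Then

$$\mathbb P\big(\phi(s')\ne g(\phi(s))\big)\le\dot L_{\mathbf P}.$$

The forecast $f(s)_t=\bar\ell(g^t(\phi(s)))$ is revised only on this event, so $\operatorname{rev}(f)\le\dot L_{\mathbf P}$. It takes at most $|\bar{\mathcal S}|$ values.

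**From forecasts to models.** The set $E_n$ is closed under $\theta$. Use it as latent space, with the first letter as label and $\theta$ as deterministic transition. Given a forecast $f$, let $\phi(s)=\Phi_n(f(s)_{0:n-1})$. On a step that is not a revision, Lemma 3.1 applies with $v=f(s)_{0:n}$. Some realization of $\Phi_n$ therefore gives

$$\dot L_{\mathbf P}\le\operatorname{rev}(f)+\frac6{n+1}.$$

Letting $n\to\infty$ proves $\rho=\inf_f\operatorname{rev}(f)$.

A word $xy^\omega\in E_n$ is determined by $|y|$ and its first $n$ letters, so $|E_n|\le n|\Sigma|^n\le|\Sigma|^{2n}$. Taking $n=\lfloor b/(2\log_2|\Sigma|)\rfloor$ gives the upper bound on $\rho_b$.

**Lower bound.** Consider the MC on $\Sigma^M$ that deletes the first letter and appends a uniform one, labeled by its first letter. The random forecast $\Phi_M$ shows that $\rho\le6/(M+1)$.

The labels are independent and uniform. Let $T=\lceil b/\log_2|\Sigma|\rceil$. A forecast with at most $2^b$ values matches $Y_{0:T}$ with probability at most $2^b|\Sigma|^{-T-1}\le1/2$. By Eq. 2,

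$$\rho_b\ge\frac1{2T}\ge\frac{\log_2|\Sigma|}{3b}.$$

Taking $M$ large finishes the proof. $\square$

### A.3 Proof of Lemma 3.3

Write $u=u_D(s)$ and $u'=u_D(s')$, and let

$$m=\mathbb P_{s'}\big(Y_{0:D-1}\ne w_D(s)_{1:D}\big),\qquad X=m-u_{D-1}(s').$$

Since $w_D(s)_0=\ell(s)$, the Markov property gives $\mathbb E[m\mid s]=u$. Optimality of $w_{D-1}(s')$ gives $X\ge0$, and stationarity gives $\mathbb EX=\Delta$. Moreover, $m-u'\le X$ because $u'\ge u_{D-1}(s')$.

(i) As $u$ and $u'$ have the same law,

$$\mathbb E(u-u')^2=2\,\mathbb E[u(u-u')]=2\,\mathbb E[u(m-u')]\le2\Delta.$$

Let $B$ be the event $\max(u,u')\ge1/6$. Markov's inequality gives $\mathbb P(B)\le12\eta(D)$. By Cauchy–Schwarz, $\tau$ separates $u$ from $u'$ with probability at most

$$6\,\mathbb E\big[|u-u'|\,\mathbf 1_B\big]\le6\sqrt{24\,\Delta\,\eta(D)}\le30\sqrt{\Delta\,\eta(D)}.$$

(ii) Suppose the two words disagree. Then $\{Y_{0:D}=w_D(s')\}$ and $\{Y_{0:D-1}=w_D(s)_{1:D}\}$ are disjoint events under $\mathbb P_{s'}$, so $1-m\le u'$. If $s'$ is also confident, then

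$$X\ge m-u'\ge1-2u'>1/3.$$

By Markov's inequality, this has probability at most $3\Delta$. $\square$

### A.4 Proof of Lemma 3.4

By Theorem 3.2, it suffices to construct forecasts.

**Without memory.** Let $D_0=0$. For $1\le j\le k$, choose an integer $D_j\in(2^{j-1},2^j]$ minimizing $\Delta_j=\eta(D_j)-\eta(D_j-1)$. The increments of $\eta$ telescope, so $\Delta_j\le2^{1-j}\eta(2^j)$.

Every state is confident at $D_0$. Let $J(s)$ be the largest $j\le k$ such that $s$ is confident at $D_j$. Draw the maps of Lemma 3.1 independently of $\tau$ and of the chain, and set

$$f(s)=\Phi_{D_j+1}\big(w_{D_j}(s)\big)\quad\text{for }j=J(s).$$

A revision requires one of three events.

1. $J(s)\ne J(s')$. By Lemma 3.3(i), this has probability at most $30\sqrt2\sum_{j=1}^k2^{-j/2}\eta(2^j)$.

2. $J(s)=J(s')=j\ge1$, and $w_{D_j}(s')_{0:D_j-1}\ne w_{D_j}(s)_{1:D_j}$. By Lemma 3.3(ii), this has probability at most $6\sum_{j=1}^k2^{-j}\eta(2^j)$.

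3. $J(s)=J(s')=j$, the two predicted words are consecutive windows of a single word, and the identity of Lemma 3.1 fails for that word. Given $s,s',\tau$, the failure has probability at most $6/(D_j+2)\le12\cdot2^{-j}$. For $j<k$,
$$\mathbb P(J(s)=j)\le\mathbb P\big(u_{D_{j+1}}(s)\ge1/6\big)\le6\eta(2^{j+1}).$$
This event thus has probability at most $12\cdot2^{-k}+144\sum_{j=1}^k2^{-j}\eta(2^j)$.

For $j\ge1$ we have $2^{-j}\le2^{-j/2}/\sqrt2$, and $30\sqrt2+150/\sqrt2<150$. The first bound therefore holds on average over $\tau$ and the random maps, hence for some realization.

**Block memories.** Here and below, the memory holds a counter modulo some $N$, together with finitely many bits computed from the states seen in the current block of $N$ times. Running it along a two-sided stationary trajectory, with an independent uniform offset for the counter, gives a stationary extension. The revision probability is then the expected number of revisions per block, divided by $N$.

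**With memory.** Take $N=2^k$. At the start of each dyadic interval $[a,a+2^j)$ of a block, $0\le j\le k$, record the word $w_{2^j-1}(s_a)$. Call the interval *bad* if this word turns out to be wrong. This has probability $\eta(2^j-1)\le\eta(2^j)$, and singletons are never bad.

At time $t$, *follow* the largest dyadic interval containing $t$ whose word has been correct up to and including time $t$. Output the part of that word from time $t$ on, followed by $0^\omega$. A revision occurs only when the followed interval changes.

An interval is followed exactly at those of its times when its own word is still correct and the words of all its ancestors have failed. These times are consecutive. Moreover, a followed interval is either the whole block or a child of a bad interval. The expected number of revisions per block is therefore at most $1+2\sum_{j=1}^k2^{k-j}\eta(2^j)$. $\square$

### A.5 Proof of Theorem 3.5

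In any extension, the law of the future labels given $(s,h)$ is their law under $\mathbb P_s$. Every forecast on the extension thus errs on $Y_{0:T}$ with probability at least $\eta(T)$. Eq. 2 and Theorem 3.2 give $\kappa\le\rho^{\mathrm{mem}}$, and the trivial extension gives $\rho^{\mathrm{mem}}\le\rho$.

Substituting $\eta(2^j)\le\kappa2^j$ in Lemma 3.4 yields

$$\rho\le12\cdot2^{-k}+513\,\kappa\,2^{k/2},\qquad\rho^{\mathrm{mem}}\le2^{-k}+2k\kappa.$$

If $\kappa=0$, let $k\to\infty$. Otherwise, $k=\lfloor\log_2(1/\kappa)\rfloor$ gives the bound on $\rho^{\mathrm{mem}}$. The bound on $\rho$ is trivial if $\kappa^{2/3}\ge1/360$. In the remaining case, choose $k$ with $\kappa^{-2/3}/8<2^k\le\kappa^{-2/3}/4$. This gives $\rho\le(96+257)\kappa^{2/3}$. $\square$

### A.6 Proof of Theorem 3.6(i)

**The chain.** Let $q=K^{-4}$, $T=K^2$, and $M=K^3$. Define a distribution $\mu$ on $\{0,\dots,K\}$ by

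$$\mu(i)=q\ \text{ for }0<i<K,\qquad\mu(0)=\mu(K)=\frac{1-(K-1)q}2\ge\frac13.$$

Let $Q$ move from $i$ to each neighbor with probability $q/(4\mu(i))$ and stay put otherwise. It is reversible for $\mu$. It satisfies $Q(i,i)\ge1/2$ for all $i$, and $Q(i,i)\ge1-q$ for $i\in\{0,K\}$. Let $\beta(i)=1$ if $i>K/2$, and $\beta(i)=0$ otherwise.

A state is a vector $s=(x_0,\dots,x_{M-1})\in\{0,\dots,K\}^M$, with label $\beta(x_0)$. Its successor has conditionally independent coordinates

$$x'_j\sim Q(x_{j+1},\cdot)\quad(j<T),\qquad x'_j=x_{j+1}\quad(T\le j<M-1),\qquad x'_{M-1}\sim\mu.$$

After $M$ steps, the law is $\xi=\mu^{\otimes M}$ from every starting state. The chain is therefore ergodic.

**Labels are predictable.** Let $(X_t)$ be a stationary $Q$-chain. We use the Markov-type inequality for reversible chains (Ball 1992), which follows by diagonalizing $Q$ and using $1-\lambda^t\le t(1-\lambda)$:

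$$\mathbb E(X_t-X_0)^2\le t\,\mathbb E(X_1-X_0)^2=tKq/2.$$

If $\beta(X_t)\ne\beta(X_0)$, then $0<X_0<K$ or $|X_t-X_0|\ge K/2$. For $t\le T$, this has probability at most $Kq+2Kq$. Coordinate $j$ makes $\min(j,T)$ moves of $Q$ before reaching position $0$. Hence, with $s_0=(x_0,\dots,x_{M-1})$,

$$\mathbb P\big(Y_j\ne\beta(x_j)\big)\le3K^{-3}\qquad(0\le j<M).\tag{3}$$

**With memory.** At the start of each block of length $M$, record $c_j=\beta(x_j)$ for all $j$. At time $t$ of the block, output $Y_t\,c_{t+1}\cdots c_{M-1}0^\omega$. A step into time $t$ is a revision only if $t=0$ or $Y_t\ne c_t$. By Eq. 3,

$$\rho^{\mathrm{mem}}\le1/M+3K^{-3}=4K^{-3}.$$

**Without memory.** Suppose a forecast $f$ has $L=\operatorname{rev}(f)<K^{-2}/32$. Call $s$ *good* if $x_j\in\{0,K\}$ and $f(s)_j=\beta(x_j)$ for all $j<T$. By Eqs. 2 and 3,

$$\xi(\text{not good})\le TKq+TL+3TK^{-3}<\frac4K+\frac1{32}<\frac16.$$

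Fix $j<T$. For a vector $y$ of values of the other $M-1$ coordinates, let $s^{y,i}$ be the state obtained by setting $x_j=i$. Let $\mathcal G_j$ be the set of $y$ for which both $s^{y,0}$ and $s^{y,K}$ are good. Since $\mu(0)=\mu(K)\ge1/3$, we have $\mu^{\otimes(M-1)}(\mathcal G_j)\ge1/2$.

For $y\in\mathcal G_j$, the forecasts at $s^{y,0}$ and $s^{y,K}$ differ in letter $j$. So there is an $i=i(j,y)$ with $f(s^{y,i})\ne f(s^{y,i+1})$.

Now draw $s\sim\xi$ and two successors $s',s''$, using the same new last coordinate but independent moves of $Q$. If neither step is a revision, then $f(s')=f(s'')$. Therefore

$$\mathbb P\big(f(s')\ne f(s'')\big)\le2L.$$

The pairs $(x'_l,x''_l)$ are independent across $l$. For $l\ge T$, the two entries are equal and have law $\mu$. For $l<T$, reversibility shows that the pair takes the value $(a,a')$ with probability $\mu(a)Q^2(a,a')$. We also have

$$\mu(i)Q^2(i,i+1)\ge\frac q4\big(Q(i,i)+Q(i+1,i+1)\big)\ge\frac q4.$$

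For $y\in\mathcal G_j$, every coordinate $l<T$ other than $j$ is an endpoint. Thus, for $i=i(j,y)$,

$$\mathbb P\big(s'=s^{y,i},\ s''=s^{y,i+1}\big)\ge\mu^{\otimes(M-1)}(y)\,\frac q4\,(1-q)^{2T}\ge\mu^{\otimes(M-1)}(y)\,\frac q8.$$

These events are disjoint for distinct $(j,y)$, because $j$ is the only coordinate in which the two states differ. Summing them gives

$$2L\ge T\cdot\frac12\cdot\frac q8=\frac{K^{-2}}{16},$$

a contradiction. By Theorem 3.2, $\rho\ge K^{-2}/32$. $\square$

### A.7 Proof of Theorem 3.6(ii)

Let $N=2^k$ with $k\ge2$. A state consists of a *phase* $t\in\{0,\dots,N\}$ and a bit. Phase $0$ moves to $0$ or $1$ with equal probability. Phase $t$ moves to $t+1$ for $1\le t<N$, and phase $N$ moves to $0$. The bit is redrawn uniformly whenever the phase leaves one of $1,2,4,\dots,N$, and is kept otherwise. The label is the bit at these phases and $0$ elsewhere.

This MC is ergodic. Phase $0$ has probability $2/(N+2)$, and every other phase has probability $1/(N+2)$.

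Suppose $T<t\le N-T$. The range $(t,t+T]$ lies in $(t,2t)$. It thus contains at most one power of two, and none if $t$ is itself a power of two. The next $T$ labels are then determined by the state. Hence $\eta(T)\le(2T+2)/(N+2)$, and $0<\kappa\le4/(N+2)$.

Consider any forecast on any extension, and let $1\le j\le k$. At phase $2^{j-1}$, the bit to be shown at phase $2^j$ has not been drawn yet. With probability at least $1/2$, a revision therefore occurs between these two phases. Summing over $j$ and using stationarity gives

$$\rho^{\mathrm{mem}}\ge\frac k{2(N+2)}.$$

Finally, $x\log_2(2/x)$ is increasing on $(0,2/e)$, and $4/(N+2)<2/e$. So $\kappa\log_2(2/\kappa)\le4k/(N+2)\le8\rho^{\mathrm{mem}}$. $\square$

## B Continuous Environments

In this appendix, $I(s)\in\Sigma^{\mathbb N}$ is the sequence of labels along the noise-free orbit of $s$.

### B.1 Proof of Theorem 4.1

**Upper bounds.** The noise accumulated by time $t$ is independent of the uniform point $s_0$, and its mean absolute value is at most $\sigma\sqrt t$. The labeling has two boundary points, so

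$$\eta(T)\le\mathbb P\big(Y_{0:T}\ne I(s_0)_{0:T}\big)\le2\sigma T^{3/2}.\tag{4}$$

Lemma 3.4 gives $\rho=O(2^{-k}+\sigma2^k)$ and $\rho^{\mathrm{mem}}=O(2^{-k}+\sigma2^{k/2})$. Take $2^k$ of order $\sigma^{-1/2}$ and $\sigma^{-2/3}$, respectively.

**Labels locate the state.** We claim that if $I(x)_{0:T}=I(y)_{0:T}$, then the circle distance between $x$ and $y$ is at most $6/T$.

Choose a convergent $p/q$ of $\alpha$ whose Fibonacci denominator lies in $(T/2,T]$. Since $|\alpha-p/q|<q^{-2}$, any $q$ consecutive orbit points meet every arc longer than $3/q$, and $3/q<6/T$. If $y=x+h$ with $6/T<h\le1/2$, the orbit of $x$ thus visits $[1/2-h,1/2)$ by time $T$. At that time the two labels differ, which proves the claim.

**Lower bound without memory.** Let $T=\lceil\sigma^{-1/2}\rceil$, and let $f$ be a forecast with $L=\operatorname{rev}(f)$. We may assume $L\le1/(20T)$. By Eqs. 2 and 4, for small $\sigma$ we have $f(s)_{0:T}=I(s)_{0:T}$ outside a set of measure $1/10$.

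Define $\delta(h)=\xi\{x:f(x+h)\ne f(x)\}$. By the claim, $\delta(h)\ge4/5$ whenever $h$ is farther than $6/T$ from $\mathbb Z$. Translation invariance gives $\delta(nh)\le n\delta(h)$ for integers $n\ge1$. Comparing two independent successors of the same state, as in Appendix A.6, gives $\mathbb E\,\delta(\sqrt2\sigma G)\le2L$.

Take $n=\lceil12/(T\sigma)\rceil$. Since $n\sigma\to0$, for small $\sigma$ the point $n\sqrt2\sigma G$ is farther than $6/T$ from $\mathbb Z$ with probability at least $1/2$. Hence $2/5\le2nL$, so $L=\Omega(\sigma^{1/2})$.

**Lower bound with memory.** Let $T_1=\lfloor(8\sigma)^{-2/3}\rfloor$ and $T_2=cT_1$, for a large integer constant $c$. Given $s_0$, the density of $s_{T_2}$ is at most $1+1/(\sigma\sqrt{T_2})$. By the claim, each value of $I(\cdot)_{0:T_1}$ is confined to an arc of length $12/T_1$. Any guess of $I(s_{T_2})_{0:T_1}$ made from $s_0$ is therefore correct with probability at most

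$$\frac{12}{T_1}+\frac{12}{\sqrt c\,\sigma T_1^{3/2}}\le\frac14$$

for small $\sigma$. By Eq. 4, that word equals $Y_{T_2:T_2+T_1}$ with probability at least $3/4$. Thus $\eta(T_1+T_2)\ge1/2$, and $\rho^{\mathrm{mem}}\ge\kappa=\Omega(\sigma^{2/3})$. $\square$

### B.2 Proof of Theorem 4.2

Fix $\epsilon\in(0,1/4)$, and let

$$H=\frac{\ln(1/\sigma)}{\ln\Lambda},\qquad T_-=\lfloor(1-\epsilon)H\rfloor,\qquad T_+=\lceil(1+\epsilon)H\rceil.$$

Call a quantity *negligible* if it is $O(\sigma^c)$ for some $c>0$ depending only on $\epsilon$. Multiplying by a power of $H$ preserves this property. We use that $A$ is symmetric with norm $\Lambda\le3$, and that $A^{-1}$ is an integer matrix of norm $\Lambda$ when $d=2$. We first prove three facts.

**(a) Labels are predictable up to $T_-$.** An independent displacement $e$ moves a uniform point to another cell of a grid of side $1/R$ with probability $O(R\,\mathbb E|e|)$. The noise accumulated by time $t$ has mean norm $O(\sigma\Lambda^t)$. Hence $Y_{0:T_-}=I(s_0)_{0:T_-}$ except with negligible probability.

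Call a step *regular* if $I(s')_t=I(s)_{t+1}$ for all $0\le t<T_-$. By the same estimate, irregular steps have negligible probability.

**(b) Labels are unpredictable by $T_+$.** Condition on $s_0$ and on all the noise except the component $\zeta\sim\mathcal N(0,\sigma^2)$ of the first noise vector along the unit top eigenvector $v$. Changing $\zeta$ by $h$ moves $s_t$ by $h\Lambda^{t-1}v$.

Suppose two values in $[-1/10,1/10]$ differ by $h$ and produce the same word $Y_{0:T_+}$. Label cells have diameter below $1/5$, so each vector $h\Lambda^{t-1}v$ with $1\le t\le T_+$ is within $1/5$ of $\mathbb Z^d$. The first has norm at most $1/5$. If one has norm at most $1/5$, the next has norm at most $3/5$, so the nearby lattice point is $0$ and its norm is again at most $1/5$. By induction, $|h|\le\Lambda^{1-T_+}/5$.

Each word therefore has conditional probability at most $O(\Lambda^{-T_+}/\sigma)+\mathbb P(|\zeta|>1/10)$. It follows that $1-\eta(T_+)$ is negligible.

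**(c) The chain mixes by time $(d+\epsilon)H$.** Let $p^m(x,y)$ be the $m$-step transition density. Its Fourier coefficient in $y$ at $k\in\mathbb Z^d$ has modulus

$$\exp\Big(-2\pi^2\sigma^2\sum_{t=0}^{m-1}|A^tk|^2\Big).$$

For $d=1$, the sum is at least $\Lambda^{2m-2}k^2$. For $d=2$, let $j=\lfloor(m-1)/2\rfloor$ and $k'=A^jk$. The terms $t=0$ and $t=2j$ contribute at least $\Lambda^{2j}|k'|^2$, and $k\mapsto k'$ permutes $\mathbb Z^2\setminus\{0\}$. In both cases, for $m\ge(d+\epsilon)H$,

$$\sup_{x,y}|p^m(x,y)-1|\le\sum_{k\ne0}\exp\big(-2\sigma^{-\epsilon}|k|^2\big)=o(1).$$

**With memory.** By (b), $\rho^{\mathrm{mem}}\ge\eta(T_+)/T_+=(1-o(1))/T_+$. Conversely, record $I(s)_{0:T_--1}$ at the start of each block of length $T_-$, and use it as in Appendix A.6. By (a), $\rho^{\mathrm{mem}}\le(1+o(1))/T_-$.

**Upper bound without memory.** Divide the circle into $R=\lceil\sigma^{-\epsilon/2}\rceil$ equal arcs, and let $n=dT_-$. For $0\le i\le n$, let the *mark* $c_i(s)$ be the arc containing the first coordinate of $A^{i-(d-1)T_-}s$.

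As in (a), for $i<n$ the identity $c_i(s')=c_{i+1}(s)$ fails with probability $O(R\sigma\Lambda^{T_-})$, which is negligible. Distinct powers of $A$ have distinct integer first rows, so the difference of any two of the coordinates above is uniform on the circle. Two marks thus coincide with probability at most $2/R$. Hence, except with negligible probability, the step is regular, all these identities hold, and the $n+1$ marks of $s$ are distinct.

Order the arcs uniformly at random. Let $i(s)$ be the first position of the least mark among $c_0(s),\dots,c_{n-1}(s)$, and set

$$f(s)=I(s)_{0:\,i(s)\bmod T_-}\;0^\omega.$$

On the event just described, the position $i$ of the least of all $n+1$ marks is uniform in $\{0,\dots,n\}$. If $i$ is not a multiple of $T_-$, then $i(s)=i$ and $i(s')=i-1$, and regularity gives $f(s')=\theta f(s)$. Exactly $d+1$ positions are multiples of $T_-$. Some order of the arcs therefore yields

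$$\rho\le(1+o(1))\,\frac{d+1}{dT_-}.$$

**Lower bound without memory.** Let $f$ be any forecast. All estimates below are uniform in $f$. Let $r(s)\in\{1,\dots,T_-\}$ be the length of the common prefix of $f(s)$ and $I(s)$, capped at $T_-$. On a regular step that is not a revision,

$$r(s)<T_-\quad\Longrightarrow\quad r(s')=r(s)-1.\tag{5}$$

Let $B=T_+-T_-+1$. Call a stretch $s_0,\dots,s_B$ *lucky* if it contains no revision and $r(s_B)=T_-$. On a lucky stretch, $f(s_0)_{0:T_+}=Y_{0:T_+}$, unless $I(s_B)$ mispredicts one of its first $T_-$ labels. By (a) and (b), lucky stretches have negligible probability.

On a path with no irregular step and no lucky stretch, any $T_+$ consecutive steps contain a revision. Otherwise, numbering their states from $0$, we would have $r(s_B)\le T_--1$. Applying Eq. 5 to the remaining $T_--1$ steps would give $r(s_{T_+})\le0$, which is impossible.

Let $N=\lceil(d+4\epsilon)H\rceil$. For small $\sigma$, we have $N>dT_+$ and $N-B\ge(d+\epsilon)H$. Draw a *closed* path $(s_i)_{i\in\mathbb Z/N\mathbb Z}$ with density proportional to $\prod_ip^1(s_i,s_{i+1})$. Relative to the stationary chain, any $B+1$ consecutive states of this path have density

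$$\frac{p^{N-B}(s_B,s_0)}{\int p^N(x,x)\,dx}=1+o(1),$$

uniformly, by (c). With probability $1-o(1)$, the closed path therefore has no irregular step and no lucky stretch. It then contains at least $N/T_+>d$ revisions, hence at least $d+1$. On the other hand, its expected number of revisions is at most $(1+o(1))N\operatorname{rev}(f)$. By Theorem 3.2,

$$\rho\ge(1-o(1))\,\frac{d+1}{(d+4\epsilon)H}.$$

Letting $\sigma\to0$ and then $\epsilon\to0$ in the four bounds proves the theorem. $\square$
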